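# A Short Proof of the Benefit of Multi-task RL under Non-Markovian Decision Making Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Cheng, Yang, Tan and Liang bounded the error of learning $N$ well-conditioned predictive state representations (PSRs) by the bracketing number of their joint model class. We give a short, self-contained proof of this guarantee, for the same algorithm and under the same assumptions. The main idea is to measure the error at each history by the distance from the true prediction to the span of a candidate model's predictions. Together with a regularizer chosen in hindsight, this removes observable operators, conditional Hellinger inequalities, barycentric spanners and feature norm bounds from the analysis. Our bound has explicit constants and displays a term of lower order in the number of iterations, which the original statement omits. We show by example that this term is tight up to a logarithm, and that the statement is false without it when the number of tasks is very large.

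## 1 Introduction

In multi-task reinforcement learning (RL), an agent faces several related environments and hopes to need fewer samples for each than it would in isolation. Huang et al. (2023) quantified this gain for non-Markovian problems of low rank. Their main result, Theorem 1, concerns the algorithm UMT-PSR. It says that the average model error after $K$ iterations scales as $\sqrt{\beta/(NK)}$, where $\beta$ is essentially the log bracketing number of the joint class.

Their proof adapts the sharp single-task analysis of Chen et al. (2022) and inherits a good deal of machinery. This raises the following question:

> *How much of the algebra of PSRs is needed to obtain the sharp rate?*

There are two sources of complication. First, *the models are compared through their observable operators*. The data control only trajectory laws, so operator errors must be split into errors of normalized predictive states, and these must be converted to Hellinger distances by conditioning. Second, *the potential argument uses a Euclidean regularizer*. This calls for well-scaled coordinates and a separate round of norm estimates.

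We avoid both. Our contributions are as follows.

1. We compare two models by rounding each row of the true dynamics matrix to the nearest point in the candidate's row space. The rounding error is automatically a seminorm. It bounds the total variation distance by telescoping, and is bounded by the Hellinger distance through one scalar inequality (Proposition 2).
2. We regularize by a multiple of the total covariance of the run, a device borrowed from online regression (Gaillard et al., 2019). The first and last covariance matrices are then proportional, so no norm estimate is needed (Lemma 1).
3. We determine the burn-in. The rate of Huang et al. holds for all $N$ and $K$ after adding $\tilde O(rHN/K)$, where $r$ is the rank and $H$ the horizon. This term is absorbed for large $K$, and for every $K$ in their three examples. It cannot be dropped in general (Example 1).

Appendices A–C contain the whole proof of the upper bound. They invoke no result from the RL literature.

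## 2 Related Work

**RL with PSRs:** PSRs were introduced by Littman et al. (2001), following the observable operator models of Jaeger (2000). Liu et al. (2022) analyzed optimistic maximum likelihood estimation (MLE) for well-conditioned PSRs, using barycentric spanners and an $\ell_1$ eluder argument. Chen et al. (2022) obtained the sharper rate considered here from an operator decomposition, a Hellinger bound on squared operator errors, and a generalized $\ell_2$ eluder lemma; see also Zhong et al. (2022). Tang et al. (2023) gave a simpler eluder step for undercomplete partially observable MDPs, retaining operators and norm bounds. The proofs closest to ours are those of Chen et al. and Huang et al. We keep their plan of passing from likelihood to squared local errors to a potential, and replace the tools used to carry it out.

**Techniques used in this paper:** Proposition 1 is the classical exponential-moment analysis of MLE (van de Geer, 2000; Zhang, 2006). Step-by-step accumulation of errors is standard for hidden Markov models (Hsu et al., 2012). Spans of conditional laws of the future are central to learning from conditional samples (Kakade et al., 2023; Liu and Moitra, 2024), and the latter work also uses projections to keep errors from compounding. The determinant step in Lemma 1 is the elliptical potential argument (Abbasi-Yadkori et al., 2011; for matrix increments, Golowich and Moitra, 2024). Its regularizer is the adapted regularization of Gaillard et al. (2019). They need the features in advance, whereas here the regularizer appears only in the analysis. Burn-in terms proportional to the number of parallel learners are known for bandits (Chan et al., 2021).

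## 3 Preliminaries

**Notations.** Let $[N]=\{1,\dots,N\}$. For nonnegative functions $p,p'$ on a countable set, put
$$\mathtt D_{\mathtt{TV}}(p,p')=\sum|p-p'|,\qquad \mathtt D_{\mathtt H}^2(p,p')=\sum\big(\sqrt p-\sqrt{p'}\big)^2 .$$
Then $\mathtt D_{\mathtt H}^2\le \mathtt D_{\mathtt{TV}}$, and both are at most $2$ for probability distributions.

### 3.1 The Non-Markovian Decision Making Problem

The action space $\mathcal A$ is finite and the observation space $\mathcal O$ is finite or countable. For $0\le h\le H$, let $\mathcal H_h=(\mathcal O\times\mathcal A)^h$ be the set of histories and $\Omega_h=(\mathcal O\times\mathcal A)^{H-h}$ the set of futures. For a model $\theta$, a history-dependent policy $\pi$ and a history $\tau_h=(o_1,a_1,\dots,o_h,a_h)$, write
$$\mathbb P_\theta(\tau_h)=\prod_{j\le h}\mathbb P_\theta(o_j\mid\tau_{j-1}),\qquad \pi(\tau_h)=\prod_{j\le h}\pi(a_j\mid\tau_{j-1},o_j).$$
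The trajectory law is $\mathbb P_\theta^\pi=\pi\,\mathbb P_\theta$. The value $V^\pi_{\theta,R}$ is the mean under this law of a reward $R:\mathcal H_H\to[0,1]$.

The dynamics matrix at step $h$ has entries $\mathbb P_\theta(\tau,\omega)$, for $\tau\in\mathcal H_h$ and $\omega\in\Omega_h$. Its row space is
$$W_h(\theta)=\operatorname{span}\{\mathbb P_\theta(\tau,\cdot):\tau\in\mathcal H_h\}.$$

**Definition 1 (Rank).** A model has rank $r$ if $\dim W_h(\theta)\le r$ for all $h$.

For each $h\in[H]$, the agent knows a set of *core tests* $\mathcal Q_h\subset\Omega_h$. The set $\mathcal Q_H=\Omega_H$ consists of the empty future. Let $\mathcal Q_h^A$ be the set of action sequences occurring in $\mathcal Q_h$, and put $\psi(\tau)=(\mathbb P_\theta(\tau,q))_{q\in\mathcal Q_h}$.

**Assumption 1 ($\gamma$-well-conditioned PSR).** For every model $\theta$ considered and every $h\in[H]$, there is a map $\mathbf m:\Omega_h\to\mathbb R^{\mathcal Q_h}$ such that $\mathbb P_\theta(\tau,\omega)=\mathbf m(\omega)^\top\psi(\tau)$ and
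$$\sum_{\omega\in\Omega_h}\pi(\omega)\,|\mathbf m(\omega)^\top x|\le \|x\|_1/\gamma$$
for all $x$ and all policies $\pi$ for the last $H-h$ steps.

By linearity, every $u\in W_h(\theta)$ satisfies $u(\omega)=\mathbf m(\omega)^\top(u(q))_{q\in\mathcal Q_h}$. Hence
$$\sum_{\omega\in\Omega_h}\pi(\omega)|u(\omega)|\le\frac1\gamma\sum_{q\in\mathcal Q_h}|u(q)|\qquad\text{for all }u\in W_h(\theta).\tag{1}$$
This is the only consequence of Assumption 1 that we use.

### 3.2 Upstream Multi-task Learning

There are $N$ tasks with common $\mathcal O$, $\mathcal A$ and $H$, and with rewards $R_1,\dots,R_N$. The true model $\boldsymbol\theta^*=(\theta_1^*,\dots,\theta_N^*)$ belongs to a known class $\boldsymbol\Theta_{\rm u}$ of $N$-tuples of rank-$r$ models satisfying Assumption 1. Core tests may depend on the task. Let $Q_A$ be the largest value of $|\mathcal Q_h^A|$ over all tasks and steps.

### 3.3 Bracketing Number of the Joint Class

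**Definition 2.** An $\eta$-bracket is a pair of maps $\mathbf l,\mathbf g:\mathcal H_H\to\mathbb R_+^N$ with $\sum_\tau\pi(\tau)|g_n(\tau)-l_n(\tau)|<\eta$ for all $n$ and $\pi$. It contains $\boldsymbol\theta$ if $l_n\le\mathbb P_{\theta_n}\le g_n$ for all $n$. We write $\mathcal N_\eta$ for the least number of $\eta$-brackets that cover $\boldsymbol\Theta_{\rm u}$.

## 4 Upstream Learning over Multi-task PSRs

### 4.1 Algorithm: UMT-PSR

We recall the algorithm of Huang et al. (2023). In a given task, the exploration policy $\nu_h^\pi$ follows $\pi$ for $h-1$ steps and then plays a uniformly random sequence from $\mathcal A\times\mathcal Q_h^A$. Thus
$$\nu_h^\pi(\tau_{h-1},o,a,q)\ge\frac{\pi(\tau_{h-1})}{|\mathcal A|Q_A}\qquad\text{for all }o,\ a\text{ and }q\in\mathcal Q_h.\tag{2}$$
For $\boldsymbol\pi=(\pi^1,\dots,\pi^N)$, put $\mathtt D_{\boldsymbol\pi}(\boldsymbol\theta,\boldsymbol\theta')=\sum_n\mathtt D_{\mathtt{TV}}(\mathbb P_{\theta_n}^{\pi^n},\mathbb P_{\theta'_n}^{\pi^n})$.

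**Algorithm 1 (UMT-PSR with margin $\beta$).** Start from $\mathcal B_1=\boldsymbol\Theta_{\rm u}$. For $k=1,\dots,K$:

1. **Planning.** Choose $\boldsymbol\pi^k=(\pi^{1,k},\dots,\pi^{N,k})$ to maximize $\max_{\boldsymbol\theta,\boldsymbol\theta'\in\mathcal B_k}\mathtt D_{\boldsymbol\pi}(\boldsymbol\theta,\boldsymbol\theta')$.
2. **Exploration.** For each $n\in[N]$ and $h\in[H]$, run $\nu^{n,k,h}=\nu_h^{\pi^{n,k}}$ in task $n$ and record the trajectory $\tau^{n,k,h}$.
3. **Confidence set.** With $\mathcal L_k(\boldsymbol\theta)=\sum_{t\le k}\sum_{n,h}\log\mathbb P_{\theta_n}^{\nu^{n,t,h}}(\tau^{n,t,h})$, set
$$\mathcal B_{k+1}=\Big\{\boldsymbol\theta\in\mathcal B_k:\ \mathcal L_k(\boldsymbol\theta)\ge\max_{\boldsymbol\theta'\in\boldsymbol\Theta_{\rm u}}\mathcal L_k(\boldsymbol\theta')-\beta\Big\}.$$

Output any $\bar{\boldsymbol\theta}\in\mathcal B_{K+1}$, together with policies $\bar\pi^n$ maximizing $V^\pi_{\bar\theta_n,R_n}$.

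### 4.2 Main Theoretical Result

We measure performance by
$$\mathrm{Err}=\sum_{n=1}^N\max_\pi\mathtt D_{\mathtt{TV}}\big(\mathbb P^\pi_{\bar\theta_n},\mathbb P^\pi_{\theta_n^*}\big),\qquad \mathrm{Gap}=\frac1N\sum_{n=1}^N\Big(\max_\pi V^\pi_{\theta_n^*,R_n}-V^{\bar\pi^n}_{\theta_n^*,R_n}\Big).$$
Put $\kappa=|\mathcal A|Q_A^2/\gamma^2$ and $\iota=\log(1+KHN)$.

**Theorem 1.** *Suppose Assumption 1 holds. Let $\delta\in(0,1)$, $\eta\le 1/(KHN)$ and $\beta\ge2+2\log(K\mathcal N_\eta/\delta)$. With probability at least $1-\delta$,*
$$N\cdot\mathrm{Gap}\ \le\ \mathrm{Err}\ \le\ \frac{27Q_A}{\gamma}\sqrt{\frac{rH|\mathcal A|N\beta\iota}{K}}+\frac{4rHN\iota}{K}.\tag{3}$$
*On this event the following hold.*

*(a) If $K\ge rHN/(\kappa\beta)$, or if $N\le\kappa\beta$, then*
$$\mathrm{Err}\le\tilde O\bigg(\frac{Q_A}{\gamma}\sqrt{\frac{rH|\mathcal A|N\beta}{K}}\bigg).\tag{4}$$

*(b) If $\epsilon\le\kappa\beta/N$ and $K\ge \dfrac{c_2\,r|\mathcal A|Q_A^2H\beta}{N\gamma^2\epsilon^2}$ with $c_2=54^2\iota$, then $\mathrm{Gap}\le\epsilon$.*

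**Comparison with the original statement:** The conclusions of (a) and (b) are the two conclusions of Theorem 1 of Huang et al.

**(i)** Their margin $\beta^{(N)}=c_1\log(KHN\mathcal N_\eta/\delta)$ is admissible for $c_1\ge5$, apart from the trivial case $KHN=1$.

**(ii)** Our $c_2$ contains a logarithm. So does the one supplied by their proof, whose final error bound has a logarithmic factor.

**(iii)** The side conditions in (a) and (b) serve to absorb the last term of (3). When $\beta$ is at least of order $N$, as in each of their three examples, these conditions hold up to constants for every $K$ and every $\epsilon\le1$. The original statement has no side conditions, and the next example shows that both conclusions can then fail.

### 4.3 An Example Requiring the Lower-Order Term

**Example 1.** Let $M,J,b\ge1$ and $H\ge3$ be integers such that $K=JM(H-2)-1\ge1$, and let $N=2Jb$. There is a class of $2K+3$ joint models with $r=M+2$, $|\mathcal A|=M+1$ and $Q_A=\gamma=1$ with the following property. For admissible choices of the maximizers and the output, UMT-PSR has, with probability one,
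$$\mathrm{Err}=\frac{(r-2)(H-2)N}{K+1},\qquad \mathrm{Gap}=\frac{(r-2)(H-2)}{4(K+1)}.$$

The construction is in Appendix D. Let $b\to\infty$ with the other parameters fixed. Then $\beta^{(N)}=O(\log N)$, so the right side of (4) is $\tilde O(\sqrt N)$. However, $\mathrm{Err}$ grows linearly in $N$ and $\mathrm{Gap}$ stays constant. The last term of (3) is therefore necessary, up to the factor $\iota$. In the original proof, it is lost when a potential lemma for truncated norms is applied to untruncated ones.

## 5 Conclusion

The guarantee for UMT-PSR rests on two facts about row spaces: the true ones have dimension at most $r$, and the candidate's satisfy (1). Working with these spaces directly gives a short proof of the rate and identifies the cost of exploring many tasks in parallel.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
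- J. Chan, A. Pacchiano, N. Tripuraneni, Y. S. Song, P. Bartlett, M. I. Jordan (2021). Parallelizing contextual bandits. arXiv:2105.10590.
- F. Chen, Y. Bai, S. Mei (2022). Partially observable RL with B-stability: unified structural condition and sharp sample-efficient algorithms. arXiv:2209.14990.
- P. Gaillard, S. Gerchinovitz, M. Huard, G. Stoltz (2019). Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. *ALT*. arXiv:1805.11386.
- N. Golowich, A. Moitra (2024). Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. arXiv:2406.11640.
- D. Hsu, S. Kakade, T. Zhang (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.* arXiv:0811.4413.
- R. Huang, Y. Cheng, J. Yang, V. Tan, Y. Liang (2023). Provable benefits of multi-task RL under non-Markovian decision making processes. arXiv:2310.13550. Also *ICLR* 2024; we refer to the October 2023 version.
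- H. Jaeger (2000). Observable operator models for discrete stochastic time series. *Neural Computation*.
- S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang (2023). Learning hidden Markov models using conditional samples. arXiv:2302.14753.
- M. Littman, R. Sutton, S. Singh (2001). Predictive representations of state. *NeurIPS*.
- A. Liu, A. Moitra (2024). Model stealing for any low-rank language model. arXiv:2411.07536.
- Q. Liu, P. Netrapalli, C. Szepesvári, C. Jin (2022). Optimistic MLE: a generic model-based algorithm for partially observable sequential decision making. arXiv:2209.14997.
- D. Tang, D. Ye, R. Jain, A. Nayyar, P. Nuzzo (2023). Posterior sampling-based online learning for episodic POMDPs. arXiv:2310.10107.
- S. van de Geer (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.
- T. Zhang (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*.
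- H. Zhong, W. Xiong, S. Zheng, L. Wang, Z. Wang, Z. Yang, T. Zhang (2022). GEC: a unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962.

# Supplementary Materials

## A Multi-task MLE Analysis

Define the cumulative Hellinger error
$$\mathcal E_k(\boldsymbol\theta)=\sum_{t\le k}\sum_{n,h}\mathtt D_{\mathtt H}^2\big(\mathbb P_{\theta_n}^{\nu^{n,t,h}},\mathbb P_{\theta_n^*}^{\nu^{n,t,h}}\big).$$

**Proposition 1 (Confidence sets).** *Let $\eta$ and $\beta$ be as in Theorem 1. With probability at least $1-\delta$, for every $k\in[K+1]$ we have $\boldsymbol\theta^*\in\mathcal B_k$, and $\mathcal E_{k-1}(\boldsymbol\theta)\le4\beta$ for all $\boldsymbol\theta\in\mathcal B_k$.*

*Proof.* Let $\mathbf g$ be the upper end of a bracket in a minimal cover. Define $\mathcal L_k(\mathbf g)$ and $\mathcal E_k(\mathbf g)$ by putting $g_n$ in place of $\mathbb P_{\theta_n}$.

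Consider an episode of task $n$ with policy $\nu$, and condition on the earlier episodes. The trajectory has law $p=\mathbb P^\nu_{\theta_n^*}$, and $p'=\nu g_n$ has mass at most $1+\eta$. Hence
$$\mathbb E\sqrt{p'/p}=\sum\sqrt{pp'}\le1+\tfrac12\big(\eta-\mathtt D^2_{\mathtt H}(p,p')\big)\le e^{(\eta-\mathtt D^2_{\mathtt H}(p,p'))/2}.$$
Iterating over at most $KHN$ episodes shows that $Z=\mathcal L_k(\mathbf g)-\mathcal L_k(\boldsymbol\theta^*)+\mathcal E_k(\mathbf g)$ satisfies $\mathbb E e^{Z/2}\le e^{1/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$Z\le1+2\log(K\mathcal N_\eta/\delta)\le\beta-1\qquad\text{for all }\mathbf g\text{ and all }k\in[K].$$

If the bracket contains $\boldsymbol\theta$, then $\mathcal L_k(\boldsymbol\theta)\le\mathcal L_k(\mathbf g)$. Also $\mathtt D_{\mathtt H}^2(\mathbb P_{\theta_n}^\nu,\nu g_n)\le\eta$, so the inequality $\frac12(x+y)^2\le x^2+y^2$ gives $\frac12\mathcal E_k(\boldsymbol\theta)\le\mathcal E_k(\mathbf g)+1$. Therefore
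$$\mathcal L_k(\boldsymbol\theta)-\mathcal L_k(\boldsymbol\theta^*)+\tfrac12\mathcal E_k(\boldsymbol\theta)\le\beta\qquad\text{for all }\boldsymbol\theta\in\boldsymbol\Theta_{\rm u},\ k\in[K].$$
Since $\mathcal E_k\ge0$, the true model is never discarded. For $\boldsymbol\theta\in\mathcal B_{k+1}$ the likelihood difference is at least $-\beta$, so $\mathcal E_k(\boldsymbol\theta)\le4\beta$. ∎

## B Properties of PSRs

Fix one task, with true model $\theta^*$. For a history $\tau\in\mathcal H_h$ with $\mathbb P_{\theta^*}(\tau)>0$, the true prediction is
$$x(\tau)=\mathbb P_{\theta^*}(\tau,\cdot)/\mathbb P_{\theta^*}(\tau)\in W_h(\theta^*).$$
We write $\mathbb E^\pi$ for expectation under $\mathbb P^\pi_{\theta^*}$.

**Proposition 2 (Rounding to the row space).** *For every candidate $\theta$ there are seminorms $f_h$ on $W_h(\theta^*)$, $0\le h<H$, such that for every policy $\pi$,*
$$\mathtt D_{\mathtt{TV}}(\mathbb P_\theta^\pi,\mathbb P_{\theta^*}^\pi)\le\sum_{h=0}^{H-1}\mathbb E^\pi\big[f_h(x(\tau_h))\big],\tag{5}$$
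$$\sum_{h=0}^{H-1}\mathbb E^\pi\big[f_h(x(\tau_h))^2\big]\le36\kappa\sum_{h=1}^H\mathtt D_{\mathtt H}^2\big(\mathbb P_\theta^{\nu_h^\pi},\mathbb P_{\theta^*}^{\nu_h^\pi}\big).\tag{6}$$

*Proof.* Set $\mathcal Q_0=\emptyset$. We measure a function $v$ on $\Omega_h$ by its values on the current and the next core tests:
$$\|v\|_h=\sum_{q\in\mathcal Q_h}|v(q)|+\sum_o\max_a\sum_{q\in\mathcal Q_{h+1}}|v(o,a,q)|.$$
For $1\le h<H$, define
$$f_h(v)=\frac1\gamma\min_{u\in W_h(\theta)}\|v-u\|_h.$$
The distance to a finite-dimensional subspace is attained and is a seminorm. On the line $W_0(\theta^*)$, define $f_0(c\,\mathbb P_{\theta^*})=|c|\,\|\mathbb P_{\theta^*}-\mathbb P_\theta\|_0/\gamma$.

**Proof of (5).** We interpolate between $F_0=\mathbb P_\theta$ and $F_H=\mathbb P_{\theta^*}$ by functions on full trajectories. For $1\le h<H$ and $\tau\in\mathcal H_h$, let $F_h(\tau,\cdot)$ be a point of $W_h(\theta)$ nearest to $\mathbb P_{\theta^*}(\tau,\cdot)$. Put $e_h=|F_h-\mathbb P_{\theta^*}|$. Then $e_H=0$, and
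$$\|e_h(\tau,\cdot)\|_h=\gamma f_h\big(\mathbb P_{\theta^*}(\tau,\cdot)\big)\qquad\text{for }0\le h<H,\ \tau\in\mathcal H_h.$$

If $u\in W_{h-1}(\theta)$, then $u(o,a,\cdot)\in W_h(\theta)$, because this holds for the spanning rows. Also $W_H(\theta)=\mathbb R$. So for $h\in[H]$ and $\tau\in\mathcal H_h$, both $F_{h-1}(\tau,\cdot)$ and $F_h(\tau,\cdot)$ lie in $W_h(\theta)$. It follows that
$$\begin{aligned}
\mathtt D_{\mathtt{TV}}(\mathbb P_\theta^\pi,\mathbb P_{\theta^*}^\pi)
&\le\sum_{h=1}^H\sum_{\tau_H}\pi(\tau_H)\,|F_h-F_{h-1}|(\tau_H)\\
&\overset{(i)}\le\frac1\gamma\sum_{h=1}^H\sum_{\tau\in\mathcal H_h}\pi(\tau)\sum_{q\in\mathcal Q_h}(e_h+e_{h-1})(\tau,q)\\
&\overset{(ii)}\le\frac1\gamma\sum_{h=0}^{H-1}\sum_{\tau\in\mathcal H_h}\pi(\tau)\,\|e_h(\tau,\cdot)\|_h .
\end{aligned}$$
Here $(i)$ applies (1) to $(F_h-F_{h-1})(\tau,\cdot)$ and the continuation of $\pi$ after $\tau$. In $(ii)$ we collect the terms containing $e_h$ and bound the average over $a_{h+1}$ by a maximum. By homogeneity of $f_h$, the last line is the right side of (5).

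**Proof of (6).** Let $\Delta=(\sqrt{\mathbb P_{\theta^*}}-\sqrt{\mathbb P_\theta})^2$ on full trajectories, so that $\mathtt D^2_{\mathtt H}(\mathbb P_\theta^\nu,\mathbb P_{\theta^*}^\nu)=\sum\nu\Delta$ for every policy $\nu$. Fix $\tau\in\mathcal H_h$ and put
$$p=\mathbb P_{\theta^*}(\tau,\cdot),\qquad p'=\mathbb P_\theta(\tau,\cdot),\qquad s^2=2Q_A\mathbb P_{\theta^*}(\tau),\qquad d^2=\|\Delta(\tau,\cdot)\|_h .$$
Tests with the same action sequence are disjoint events. Hence each of the two terms of $\|p\|_h$ is at most $Q_A\mathbb P_{\theta^*}(\tau)$, and $\|p\|_h\le s^2$. This gives
$$\gamma f_h(p)\le\min\{s^2,\ \|p-p'\|_h\}.$$
Indeed, for $h\ge1$ take $u=0$ or $u=p'$. For $h=0$ the first term of the seminorm is empty, so $\|p\|_0+\|p'\|_0\le2Q_A=s^2$.

Pointwise, $|p-p'|\le2\sqrt{p\,\Delta(\tau,\cdot)}+\Delta(\tau,\cdot)$. Applying Cauchy–Schwarz with the maximizing actions held fixed yields $\|p-p'\|_h\le2sd+d^2$. Considering the cases $d\le s$ and $d>s$, we get
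$$\gamma f_h(p)\le\min\{s^2,\ 2sd+d^2\}\le3sd .$$
Square this, multiply by $\pi(\tau)/\mathbb P_{\theta^*}(\tau)$, and sum over the $\tau$ with $\mathbb P_{\theta^*}(\tau)>0$:
$$\mathbb E^\pi\big[f_h(x(\tau_h))^2\big]\le\frac{18Q_A}{\gamma^2}\sum_{\tau\in\mathcal H_h}\pi(\tau)\|\Delta(\tau,\cdot)\|_h\overset{(iii)}\le18\kappa\Big(\sum\nu_h^\pi\Delta+\sum\nu_{h+1}^\pi\Delta\Big).$$
In $(iii)$ we replace $\max_a$ by $\sum_a$ and apply (2) at steps $h$ and $h+1$, using $\pi(\tau_h)\le\pi(\tau_{h-1})$ for the former. The term with $\nu_h^\pi$ is absent when $h=0$. Summing over $h$ proves (6). ∎

## C Proofs for Upstream Learning: Proof of Theorem 1

We first prove a potential lemma and then deduce the theorem.

**Lemma 1 (Potential with a hindsight regularizer).** *Let $X_1,\dots,X_K$ be bounded random vectors in a space of dimension at most $r$, and let $\lambda>0$. There are numbers $\rho_k\ge0$ with $\sum_k\rho_k\le r\log(1+1/\lambda)$ such that, for every $k$ and every seminorm $f$,*
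$$\min\{2,\mathbb Ef(X_k)\}\le2\rho_k+\sqrt{\rho_kS},\qquad\text{where}\quad S=\sum_{t=1}^K(\lambda+\mathbf 1_{t<k})\,\mathbb E\big[f(X_t)^2\big].$$

*Proof.* Take any coordinates on the span of the supports of the $X_t$. The matrices
$$U_k=\sum_{t=1}^K(\lambda+\mathbf 1_{t<k})\,\mathbb E[X_tX_t^\top]$$
are positive definite. Put $\rho_k=\log(\det U_{k+1}/\det U_k)$. Since $U_{K+1}=(1+1/\lambda)U_1$, these numbers sum to at most $r\log(1+1/\lambda)$.

Let $\ell=\mathbb E[X_k^\top U_k^{-1}X_k]$. Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, we have $\rho_k\ge\log(1+\ell)\ge\ell/(1+\ell)$.

For each $x$, a subgradient $w$ of $f$ at $x$ satisfies $w^\top x=f(x)$ and $|w^\top y|\le f(y)$ for all $y$. By Cauchy–Schwarz,
$$f(x)^2\le(w^\top U_kw)(x^\top U_k^{-1}x)\le S\,x^\top U_k^{-1}x .$$
Thus $z=\min\{2,\mathbb Ef(X_k)\}$ satisfies $z^2\le\ell S$. It follows that
$$z^2\le\frac{\ell}{1+\ell}(z^2+S)\le\rho_k(2z+S).$$
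Solving this quadratic inequality gives $z\le2\rho_k+\sqrt{\rho_kS}$. ∎

**Proof of Theorem 1.** Fix a run in the event of Proposition 1. The rest of the argument is deterministic: the policies are now fixed, and expectations refer to fresh trajectories.

For each task $n$ and each $0\le h<H$, apply Lemma 1 with $\lambda=1/(KHN)$, taking $X_t$ to be the true prediction $x(\tau_h)$ in task $n$ under $\pi^{n,t}$. Call the resulting numbers $\rho_k^{n,h}$. By averaging, some iteration $k$ satisfies
$$\sum_{n,h}\rho_k^{n,h}\le\bar\rho:=\frac{rHN\iota}{K}.$$

Take any $\boldsymbol\theta\in\mathcal B_k$. Proposition 2 supplies a seminorm for each pair $(n,h)$. Let $S^{n,h}$ be the corresponding sum in Lemma 1. By (6), Proposition 1 and the trivial bound $\mathcal E_K\le2KHN$,
$$\sum_{n,h}S^{n,h}\le36\kappa\big(\mathcal E_{k-1}(\boldsymbol\theta)+\lambda\mathcal E_K(\boldsymbol\theta)\big)\le36\kappa(4\beta+2)\le180\kappa\beta .$$
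The left side of (5) is at most $2$, so each term on its right side may be truncated at $2$. Lemma 1 and Cauchy–Schwarz then give
$$\mathtt D_{\boldsymbol\pi^k}(\boldsymbol\theta,\boldsymbol\theta^*)\le\sum_{n,h}\Big(2\rho_k^{n,h}+\sqrt{\rho_k^{n,h}S^{n,h}}\Big)\le2\bar\rho+\sqrt{180\kappa\beta\bar\rho}.$$
Both $\bar{\boldsymbol\theta}$ and $\boldsymbol\theta^*$ belong to $\mathcal B_k$. By the planning rule and the triangle inequality,
$$\mathrm{Err}=\max_{\boldsymbol\pi}\mathtt D_{\boldsymbol\pi}(\bar{\boldsymbol\theta},\boldsymbol\theta^*)\le\max_{\boldsymbol\theta,\boldsymbol\theta'\in\mathcal B_k}\mathtt D_{\boldsymbol\pi^k}(\boldsymbol\theta,\boldsymbol\theta')\le4\bar\rho+27\sqrt{\kappa\beta\bar\rho}.$$

Rewards lie in $[0,1]$, so the values of a policy under $\bar\theta_n$ and $\theta_n^*$ differ by at most half the corresponding $\mathtt D_{\mathtt{TV}}$. Apply this to an optimal policy and to the greedy policy $\bar\pi^n$ to obtain $N\cdot\mathrm{Gap}\le\mathrm{Err}$. This proves (3).

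For (a), since $\mathrm{Err}\le2N$, the term $4\bar\rho$ may be replaced by $4\min\{\bar\rho,N\}\le4\sqrt{\bar\rho\min\{\bar\rho,N\}}$. Either hypothesis gives $\min\{\bar\rho,N\}\le\max\{1,\iota\}\kappa\beta$, and (4) follows. For (b), the hypotheses make each term on the right of (3) at most $N\epsilon/2$. ∎

## D Missing Proof in Section 4.3

**Proof of Example 1.** Let $\mathcal A=\{0,\dots,M\}$ and $\mathcal O=\mathcal A\cup\{\star\}$. Every true task is the following deterministic MDP. It starts at $o_1=0$ and moves to $o_2=a_1$. At a step $2\le h<H$, if $o_h=i\in[M]$ and $a_h\ne0$, the agent *takes exit $(i,h)$* and moves to $0$. Otherwise $o_{h+1}=o_h$.

Split the tasks into $2J$ batches of size $b$. For $j\in[2J]$, $i\in[M]$ and $2\le h<H$, let $\boldsymbol\theta^{j,i,h}$ agree with $\boldsymbol\theta^*$, except that in batch $j$ the exit $(i,h)$ leads to $\star$. The class consists of these $2K+2$ alternatives and $\boldsymbol\theta^*$.

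*The hypotheses hold.* Each model is an MDP with $M+2$ observed states, so it has rank at most $M+2$. Take as core tests all futures whose actions are all $0$, so that $Q_A=1$. If $\omega$ and $q$ have different first observations, set $[\mathbf m(\omega)]_q=0$. Otherwise let it be the probability of the remaining observations of $\omega$, given its first observation and its actions. Then Assumption 1 holds with $\gamma=1$, since $\sum_\omega\pi(\omega)[\mathbf m(\omega)]_q=1$.

This $\mathbf m$ also has the operator-product form used by Huang et al., where the operator $\mathbf M_h(o,a)$ has rows $\mathbf m(o,a,q)^\top$ for $q\in\mathcal Q_h$. All models agree under the all-zero action sequence, so their initial vector $\psi_0$ is known.

*The run.* List the $K+1$ triples $(j,i,h)$ with $j\in[J]$ in lexicographic order. Attach to each the two alternatives $\boldsymbol\theta^{j,i,h}$ and $\boldsymbol\theta^{j+J,i,h}$. In iteration $k$, let $(j,i,h)$ be the $k$-th triple. The tasks in batches $j$ and $j+J$ plan to play $a_1=i$, $a_h=1$, and $0$ at all other steps. The remaining tasks plan to play $0$ throughout.

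The resulting exploration policies take only exits $(i,h')$ with $h'\le h$, and only in those two batches. By induction, the alternatives attached to later triples have the same likelihood as $\boldsymbol\theta^*$. This likelihood is maximal because $\boldsymbol\theta^*$ is deterministic, so none of them is discarded.

In particular, both alternatives of the $k$-th triple lie in $\mathcal B_k$, and the planned policies put them at distance $4b$. Any two models in the class differ in at most $2b$ tasks, so no larger distance is possible. The planned policies are therefore maximizers in the planning step.

*The output.* The last triple survives all $K$ iterations, so the algorithm may output $\boldsymbol\theta^{J,M,H-1}$. This gives
$$\mathrm{Err}=2b=\frac{M(H-2)N}{K+1}.$$
Let the reward be $1$ if $o_H=\star$, $\frac12$ if $o_H\in[M]$, and $0$ otherwise. The true optimal value is $\frac12$. In batch $J$ the greedy policy takes exit $(M,H-1)$ and earns $0$, while in the other batches it is optimal. Hence
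$$\mathrm{Gap}=\frac b{2N}=\frac{M(H-2)}{4(K+1)}.\qquad∎$$
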